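\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathrm{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\off}{off}

\begin{document}

\title{How Many Users Does One-Shot Private Rating Collection Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many users are needed to learn which items are alike
when each user privatizes their ratings once, without feedback. With
$n$ items, $k$ ratings per user and a budget $\epsilon\le1$ per rating,
the answer is of order
$n^{2}/(k\epsilon)^{2}+n^{3}/(k^{3}\epsilon^{2}+k^{4}\epsilon^{4})$.
Zheng's modified Laplace and randomized response mechanisms attain it
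exactly when $k\epsilon^{2}\gtrsim1$. Below this threshold every
elementwise mechanism loses a factor $1/(k\epsilon^{2})$, and we give a
mechanism that does not. We also find the minimax error for every rank,
sample size and per-rating budget, up to at most logarithmic factors.
\end{abstract}

\section{Introduction}

A recommender system has to find out which items appeal to the same
people, and it finds this out from ratings that people may not wish to
disclose. Zheng \cite{zheng} proposed that each user randomize their own
rating vector before sending it, so as to hide both the ratings and the
list of rated items. The data are collected once, and the provider may
afterwards run any algorithm on them. We call this \emph{one-shot}
collection. Zheng gave two mechanisms, both treating each item
separately, and bounded the noise they add. We ask how much better any
other one-shot mechanism, followed by any algorithm, could do.

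An example shows the difficulty. Half of the users have the tastes
$v\in\{-1,1\}^{n}$ and the other half have the tastes $-v$. Each user
rates about $k$ random items. Every item has average rating zero, so all
the information lies in the item--item matrix $vv^{\top}$. If the
provider can learn and publish this matrix, then any user who has rated
one item can predict all the others on their own device.

For a general population, the number of users needed to learn the
item--item matrix to a small constant error turns out to be as follows.
Here $1\le k\le n$ and $\epsilon\le1$, and each entry is necessary and
sufficient up to a constant factor.
\[
\begin{array}{ll}
\text{elementwise mechanisms, budget $\epsilon$ per rating:} &
\dfrac{n^{2}}{k^{2}\epsilon^{2}}+\dfrac{n^{3}}{k^{4}\epsilon^{4}}\\[3mm]
\text{all one-shot mechanisms, budget $\epsilon$ per rating:} &
\dfrac{n^{2}}{k^{2}\epsilon^{2}}
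+\dfrac{n^{3}}{k^{3}\epsilon^{2}+k^{4}\epsilon^{4}}\\[3mm]
\text{all one-shot mechanisms, budget $\epsilon$ per user:} &
\dfrac{n^{3}}{k^{2}\epsilon^{2}}
\end{array}
\]
Zheng's mechanisms attain the first line. Our main result is the lower
bound in the second. It shows that those mechanisms cannot be improved
when $k\epsilon^{2}\ge1$. When $k\epsilon^{2}<1$, the second line is
attained by a \emph{cosine mechanism}, which also attains the third.

The cubic dependence on $n$ comes from collecting in one shot. In the
example, with constant $k$ and a constant budget per rating,
$O(n^{2}\log^{2}n)$ users suffice if later users may be told what was
learned from earlier ones.

Section~\ref{sec:mech} defines the mechanisms,
Section~\ref{sec:util} states the error bounds, and
Section~\ref{sec:proof} proves them.

\subsection*{Related work}

McSherry and Mironov \cite{mm} build private recommenders on the
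item--item matrix, which they compute at a trusted server. Without
privacy, its estimation from sparse rows is called one-sided matrix
completion \cite{clv,zznl}. We use the familiar device of deleting the
diagonal of a Gram matrix, for which see \cite{cai}.

The closest work on local privacy is that of Banerjee, Hegde and
Massouli\'e \cite{bhm}. They cluster items under a budget per user, and
for small $k$ they obtain the sample size $n^{2}/k$ up to a logarithm.
Their algorithm needs the clusters to differ in a weighted average
rating. Our third line is larger by $n/k$, because our populations need
not offer any such signal. Upadhyay \cite{upadhyay} gives a one-shot
algorithm for principal components of fully observed rows. For a budget
per coordinate, Zhou et al.\ \cite{zhou} treat the mean of sparse
vectors. Amorino and Gloter \cite{ag} show that covariance estimation
costs $\epsilon^{-4}$ when the coordinates are privatized separately,
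and our first line is a sparse, high-dimensional form of that effect.
To our knowledge, no sharp bound for the item--item matrix was known
for mechanisms that may treat the ratings jointly. The second line
shows exactly when joint treatment avoids the factor $\epsilon^{-4}$.

Interaction is known to help in other local problems
\cite{klnrs,acst}, including some with a budget per edge of a graph
\cite{eden,cp}. Our use of $\chi^{2}$ information and Fourier expansions
follows the approach of \cite{acst}. The step that we believe is new is
the reduction to a private report and one auxiliary bit, in
Lemmas~\ref{lem:bit} and~\ref{lem:item}. The cosine mechanism biases a
uniform vector by a function of its inner product with the data, as do
the mechanisms of Duchi, Jordan and Wainwright \cite{djw}. The function
is a random Fourier feature \cite{rr}. Our interactive protocol is an
instance of the noisy power method \cite{hp}.

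\section{Mechanisms\label{sec:mech}}

This section concerns one user, whose ratings form a vector
$x\in\{-1,0,1\}^{n}$. The value $0$ means that the item is not rated.
Nothing is lost by taking binary ratings. A rating in $[-1,1]$ can first
be rounded at random to $\pm1$, which preserves its mean and all the
privacy guarantees below.

\subsection{Three classes of mechanisms}

We describe a mechanism by the density $q(z\mid x)$ of its report $Z$
with respect to a measure $dz$. The space of reports is arbitrary.

\begin{defn}
A mechanism is \emph{$\epsilon$-rating-private} if
$q(z\mid x)\le e^{\epsilon}q(z\mid x')$ for all $z$ and all $x,x'$ that
differ in one coordinate. It is \emph{$\epsilon$-user-private} if this
holds for all $x,x'$. A rating-private mechanism is \emph{elementwise}
if $q(z\mid x)=\prod_{j}q_{j}(z_{j}\mid x_{j})$.
\end{defn}

In a one-shot protocol, the users apply their mechanisms independently.
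The mechanisms may differ between users. They may also depend on a
public random seed, independent of the data, provided that they belong
to the stated class for every value of the seed.

\subsection{Zheng's mechanisms}

Both mechanisms of \cite{zheng} act on each coordinate with fresh
randomness. \emph{Randomized response} keeps $x_{j}$ with probability
$e^{\epsilon}/(e^{\epsilon}+2)$, and otherwise reports one of the other
two symbols at random. The \emph{modified Laplace mechanism} keeps the
status of the item, rated or unrated, with probability
$e^{\epsilon/2}/(e^{\epsilon/2}+1)$, and otherwise reverses it. If the
resulting status is ``rated'', it reports $x_{j}$ plus Laplace noise of
scale $2/\epsilon$. Both are elementwise and $\epsilon$-rating-private,
hence $n\epsilon$-user-private \cite{zheng}.

\subsection{Cosine mechanism}

\begin{defn}
Let $0<\lambda\le1/4$ and $0<\omega\le1$. The \emph{cosine mechanism}
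draws $z$ uniformly from $\{-1,1\}^{n}$ and reports it with probability
$\frac12-\lambda\cos(\omega\langle z,x\rangle)$. Otherwise it reports a
fresh uniform element of $\{-1,1\}^{n}$.
\end{defn}

An elementwise mechanism damps each rating, so it damps a product of two
ratings twice. Here the privacy is tuned through $\lambda$, which damps
a product only once. The report is again a rating vector, so the
mechanism is conjugate in the sense of \cite{zheng}.

\begin{thm}\label{thm:priv}
The cosine mechanism is $8\lambda\omega$-rating-private and
$8\lambda$-user-private.
\end{thm}

\section{Utility\label{sec:util}}

We use a stochastic version of the low-rank framework of \cite{zheng}.
Let $m\ge1$, $n\ge2$, $1\le r\le n$ and $1/n\le p\le1$, and put $k=np$.
A \emph{population of rank at most $r$} is the law of a random vector
$\theta\in[-1,1]^{n}$ whose item--item matrix
$\Sigma=\E\,\theta\theta^{\top}$ has rank at most $r$. The $m$ rows of
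the true rating matrix $\Theta$ are independent draws from the
population. Given $\Theta$, the ratings are independent, with
\[
\Pr(X_{ij}=0)=1-p,\qquad \Pr(X_{ij}=\pm1)=p\,(1\pm\Theta_{ij})/2 .
\]
The provider knows $p$ and $r$, receives reports $Z_{1},\dots,Z_{m}$,
and estimates $\Sigma$ under the loss
\[
\ell(\hat\Sigma,\Sigma)=\frac1{n^{2}}\sum_{j\ne l}
(\hat\Sigma_{jl}-\Sigma_{jl})^{2}.
\]
We omit the diagonal because it is not identifiable in general. For a
class of mechanisms, let $R$ be the infimum, over one-shot protocols in
the class and over estimators, of the largest expected loss on a
population of rank at most $r$.

The information that a report can carry about one true rating is
measured by
\[
J=\frac{p^{2}(1-e^{-\epsilon})^{2}}{p+e^{-\epsilon}} .
\]
We always have $J\le p$, and $J\asymp p^{2}\epsilon^{2}$ for
$\epsilon\le1$. The letters $c,C$ and the symbol $\asymp$ refer to
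positive absolute constants. To each class we attach two numbers:
\[
\begin{array}{l|cc}
\text{class} & \eta_{1} & \eta_{2}\\ \hline
\text{elementwise, }\epsilon>0 & 1/(mJ) & 1/(mnJ^{2})\\
\text{rating-private, }\epsilon>0 & 1/(mJ) & 1/\big(mJ(p+nJ)\big)\\
\text{user-private, }0<\epsilon\le1 & 0 & n/(mp^{2}\epsilon^{2})
\end{array}
\]
We say that the reports are \emph{weak} if the class is the third one,
or if $\epsilon\le1$ and $nJ\le1$. Up to a constant, the last condition
reads $k\epsilon\le\sqrt n$.

\begin{thm}\label{thm:lower}
Let $L=1$ if the reports are weak, and $L=\min\{r,\log(emn)\}$
otherwise. For each of the three classes,
\[
R\ge c\min\Big\{1,\ \eta_{1}+\min\big(r\eta_{2},\sqrt{\eta_{2}}/L\big)\Big\}.
\]
\end{thm}

\begin{thm}\label{thm:upper}
Let $\Lambda=1$ if $\epsilon\le1$, and $\Lambda=\log^{4}(emn)$
otherwise. For each of the three classes,
\[
R\le C\Lambda\min\Big\{1,\ \eta_{1}+\min\big(r\eta_{2},\sqrt{\eta_{2}}\big)\Big\},
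\]
with an estimator that runs in polynomial time. Either of Zheng's
mechanisms achieves this in the elementwise class, and in the
rating-private class when $k\epsilon^{2}\ge1$. The cosine mechanism
achieves it in the remaining cases.
\end{thm}

For weak reports the two theorems match up to a constant, for every $m$
and $r$. For other reports with $\epsilon\le1$, they match up to a
constant if $r$ is bounded or $rL\sqrt{\eta_{2}}\le1$. In the remaining
cases a logarithmic gap is left, which we have not closed. The table in
the introduction holds for every rank: use Theorem~\ref{thm:upper}, and
Theorem~\ref{thm:lower} with $r=1$. For comparison, making Zheng's
mechanisms $\epsilon$-user-private by the bound of \cite{zheng} means
running them with parameter $\epsilon/n$. They then need order
$n^{7}/(k\epsilon)^{4}$ users, against the optimal
$n^{3}/(k\epsilon)^{2}$.

The product $J(p+nJ)$ has a simple reading. To place an item, the
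provider needs both a user's opinion of it and that user's general
tastes. The first factor measures the former and the second factor the
latter. An elementwise report reveals an amount $nJ$ about the tastes.
We will show that treating the ratings jointly is worth at most one
extra bit, and that this bit adds only $O(p+nJ)$.

Lemma~\ref{lem:bit} also explains why we estimate $\Sigma$ rather than
$\Theta$. In the two-camp example with $v$ uniform, the reports carry at
most $2nJ$ nats about the camp of a given user, even if $v$ is later
revealed. So for $nJ\ll1$ no number of users lets the provider recover
$\Theta$, while $\Sigma$ can still be learned.

Finally, we compare with \emph{sequential} protocols. Each user still
reports once, through an $\epsilon$-rating-private mechanism, but that
mechanism may depend on earlier reports.

\begin{thm}\label{thm:seq}
Let $\epsilon\le1$ and $n\ge C$. Consider the populations that are
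uniform on $\{v,-v\}$ for some $v\in\{-1,1\}^{n}$. A one-shot
$\epsilon$-rating-private protocol with expected loss at most $1/10$ on
all of them needs
$m\ge cn^{3}/(k^{3}\epsilon^{2}+k^{4}\epsilon^{4})$. A sequential
protocol achieves this loss with
$m\le Cn^{2}\log^{2}n/(k\epsilon)^{2}$.
\end{thm}

\section{Proof\label{sec:proof}}

We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\tau=1-e^{-\epsilon}$.

\subsection{Proof of Theorem~\ref{thm:priv}}

\begin{proof}
With $z'$ uniform on $\{-1,1\}^{n}$, the probability of the report $z$
satisfies
\begin{equation}\label{eq:cos}
2^{n}q(z\mid x)=1-\lambda\cos(\omega\langle z,x\rangle)
+\lambda\,\E\cos(\omega\langle z',x\rangle).
\end{equation}
The right side is at least $1/2$. It changes by at most $4\lambda\omega$
when one coordinate of $x$ changes, and by at most $4\lambda$ under any
change. The likelihood ratios are therefore at most $1+8\lambda\omega$
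and $1+8\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We bound Bayes risks, so we may fix the public seed. If $W$ has
conditional density $f(w\mid U)$, put
\[
\chi(U;W)=\int\frac{\Var f(w\mid U)}{\E f(w\mid U)}\,dw .
\]
The mutual information satisfies $\MI(U;W)\le\chi(U;W)$. If $U$ is
uniform on $\{-1,1\}^{r}$, then Pinsker's inequality and the
independence of the coordinates give
\begin{equation}\label{eq:pinsker}
\E\,\big\|\E[U\mid W]\big\|^{2}\le2\sum_{a}\MI(U_{a};W)\le2\,\MI(U;W).
\end{equation}

Let $q$ be rating-private and fix an item $j$. Let $q_{+},q_{-},q_{0}$
be the values of $q$ at $x_{j}=1,-1,0$. They are functions of $z$ and of
the other ratings $x_{-j}$. Put
\[
\bar q=\tfrac12(q_{+}+q_{-}),\qquad h=\tfrac12(q_{+}-q_{-}),\qquad
q_{*}=p\bar q+(1-p)q_{0}.
\]
Averaging $q$ over $X_{j}$ gives $q_{*}+p\theta_{j}h$. Privacy gives
\begin{equation}\label{eq:one}
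|h|\le\tau\bar q,\qquad
q_{*}\ge\max(p,e^{-\epsilon})\,\bar q\ge\tfrac12(p+e^{-\epsilon})\,\bar q .
\end{equation}
Consequently
\begin{equation}\label{eq:oneJ}
\int\frac{p^{2}h^{2}}{q_{*}}\,dz\le2J,\qquad\text{and}\qquad
p^{2}h^{2}\le CJq_{*}^{2}\ \text{ if }\epsilon\le1 .
\end{equation}
Averaging a rating-private mechanism over some of its inputs leaves a
rating-private mechanism of the others. We use this without comment.

Let $P_{0}$ be the law of a rating vector $X$ when $\theta=0$, with mean
and variance operators $\E_{0}$ and $\Var_{0}$. Given $\theta$, the law
of $X$ is $P_{0}(x)\prod_{j}(1+\theta_{j}x_{j})$. Write
$x^{S}=\prod_{j\in S}x_{j}$ and $\hat F(S)=\E_{0}[F(X)X^{S}]$. The
functions $p^{-|S|/2}x^{S}$ are orthonormal under $P_{0}$, so
\begin{equation}\label{eq:fourier}
\E[F(X)\mid\theta]=\sum_{S}\hat F(S)\,\theta^{S},\qquad
\sum_{S\ne\emptyset}p^{-|S|}\hat F(S)^{2}\le\Var_{0}F .
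\end{equation}

The first lemma bounds what a report reveals about a user with
independent tastes, even when it comes with a bit that need not be
$\epsilon$-private.

\begin{lem}\label{lem:bit}
Let $\theta$ have at most $n$ coordinates, which are independent,
centered and in $[-1,1]$, with $\E\theta_{j}^{2}\le\alpha^{2}\le1$. Let
$Z$ be an $\epsilon$-rating-private report on $X$. Let $B\in\{-1,1\}$ be
drawn from $(X,Z)$, each value having conditional probability at least
$1/4$. Then
\[
\MI(\theta;Z)\le2\alpha^{2}nJ,\qquad
\MI(\theta;Z,B)\le C\alpha^{2}(p+nJ).
\]
If $\epsilon\le1$ and $nJ\le1$, then also
$\chi(\theta;Z)\le C\alpha^{2}nJ$ and
$\chi(\theta;Z,B)\le C\alpha^{2}(p+nJ)$.
\end{lem}

\begin{proof}
For any partition of the items into blocks $A$, independence and the
chain rule give
$\MI(\theta;W)\le\sum_{A}\MI(\theta_{A};W\mid\theta_{A^{c}})$. Blocks of
size one and (\ref{eq:oneJ}) yield the first bound.

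For the second, use at most $1+2nJ/p$ blocks, each of size at most
$\lfloor p/J\rfloor$. Fix a block $A$, condition on $\theta_{A^{c}}$ and
average over $X_{A^{c}}$. This leaves densities $q(z\mid x_{A})$ and
$F(z,b\mid x_{A})$ for $Z$ and $(Z,B)$, with $q/4\le F\le q$. By
(\ref{eq:fourier}),
\begin{equation}\label{eq:block}
\Var_{\theta_{A}}\E[F\mid\theta_{A}]
\le\sum_{S\ne\emptyset}\alpha^{2|S|}\hat F(S)^{2}
\le\alpha^{2}p\,\E_{0}q^{2}.
\end{equation}
Since $\E_{0}F\ge\E_{0}q/4$, the block contributes at most
$8\alpha^{2}p\int\E_{0}q^{2}/\E_{0}q\,dz$. It remains to bound this
integral by a constant.

Suppose $\epsilon\le1$. In one coordinate,
$\Var_{0}q\le p(e^{\epsilon}-1)^{2}q_{0}^{2}\le Cp\epsilon^{2}(\E_{0}q)^{2}$.
Averaging over the coordinates one at a time gives
\begin{equation}\label{eq:second}
\E_{0}q^{2}\le(1+Cp\epsilon^{2})^{|A|}(\E_{0}q)^{2}\le C(\E_{0}q)^{2},
\end{equation}
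which suffices.

Suppose $\epsilon>1$. Put $\mu(0)=1$ and
$\mu(\pm1)=\min(1,pe^{\epsilon})\le CJ/p$. In one coordinate,
$P_{0}(x)q(z\mid x)\le\mu(x)\E_{0}q$. Averaging one coordinate at a time
gives $P_{0}(x_{A})q(z\mid x_{A})\le\prod_{j\in A}\mu(x_{j})\,\E_{0}q$.
Hence
\[
\int\frac{\E_{0}q^{2}}{\E_{0}q}\,dz
\le\sum_{x_{A}}\prod_{j\in A}\mu(x_{j})\int q(z\mid x_{A})\,dz
\le(1+CJ/p)^{|A|}\le C .
\]

Finally let $\epsilon\le1$ and $nJ\le1$. Let $g$ and $f$ be the
densities of $Z$ and $(Z,B)$ given $\theta$. By (\ref{eq:oneJ}),
$\E_{\theta_{j}}g^{2}\le(1+C\alpha^{2}J)(\E_{\theta_{j}}g)^{2}$, and
$\E_{\theta_{j}}g$ is $g$ evaluated at $\theta_{j}=0$. Iterating,
\[
\E g^{2}\le(1+C\alpha^{2}J)^{n}(\E g)^{2}\le(1+C\alpha^{2}nJ)(\E g)^{2}.
\]
This bounds $\chi(\theta;Z)$. By (\ref{eq:block}) and (\ref{eq:second}),
$\Var_{\theta_{A}}f\le C\alpha^{2}p\,(\E_{\theta_{A}}g)^{2}$. The
Efron--Stein inequality over the blocks gives
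$\Var f\le C\alpha^{2}(p+nJ)\E g^{2}\le C\alpha^{2}(p+nJ)(\E g)^{2}$.
Divide by $\E f\ge\E g/4$ and integrate.
\end{proof}

We now describe the prior. Let $V$ be a uniform $n\times r$ sign matrix,
with rows $V_{j}$ and columns $V^{a}$. Each user draws an independent
vector $u\in\mathbb{R}^{r}$. If the reports are weak, $u$ is uniform on
the $2r$ vectors that have one coordinate $\pm\sqrt r$ and all others
zero. Otherwise $u$ is uniform on $\{-1,1\}^{r}$. In both cases
$\E uu^{\top}$ is the identity. For $0<\alpha\le1$, put
\[
t=\alpha Vu/\sqrt r,\qquad\theta_{j}=t_{j}\mathbf{1}\{|t_{j}|\le1\},
\qquad\gamma=\Pr(|t_{j}|>1).
\]
Since $|t_{j}|\le\alpha\sqrt r$, we have
$\E(t_{j}-\theta_{j})^{2}\le r\gamma$. For weak reports $\gamma=0$. We
call this the \emph{ideal model}. Its truncation can increase the rank,
and we repair this at the end.

Given $u$, the coordinates of $\theta$ are independent and symmetric,
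with a law that does not depend on $u$. Thus $\theta$ satisfies the
hypothesis of Lemma~\ref{lem:bit} as long as we do not condition on $V$.
The next lemma says that a report reveals little about one item, even to
a provider who is told all the other items.

\begin{lem}\label{lem:item}
In the ideal model, let $Z$ be the report of one user. For the
user-private class assume $\alpha^{2}\le1/2$. Then, for each class,
\[
\frac1n\sum_{j}\MI(V_{j};Z\mid V_{-j})
\le C\Big(\frac{\alpha^{4}}{rm\eta_{2}}+r\gamma\Big).
\]
\end{lem}

\begin{proof}
i) \emph{Rating-private mechanisms.} Fix $j$. The density of $Z$ given
$V$ is
\[
\E[q_{*}(z\mid X_{-j})\mid V_{-j}]+p\,\E[\theta_{j}h(z\mid X_{-j})\mid V],
\]
and the second term is odd in $V_{j}$. We interpret it through an
auxiliary experiment. Draw $Z'$ from the rating-private mechanism
$\bar q(\cdot\mid X_{-j})$. Then draw $B\in\{-1,1\}$ with mean
$h/(2\tau\bar q)$, evaluated at $(Z',X_{-j})$. By (\ref{eq:one}) this
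mean lies in $[-1/2,1/2]$. Put $W=(Z',B)$, and let $g$ be the density of
$Z'$ given $V_{-j}$. Then
\[
\E[\theta_{j}h(z\mid X_{-j})\mid V]=2\tau g(z)\,\E[\theta_{j}B\mid Z'=z,V],
\qquad
\E[q_{*}\mid V_{-j}]\ge\tfrac12(p+e^{-\epsilon})g(z).
\]
We apply $\MI\le\chi$ given $V_{-j}$, and then Jensen's inequality:
\[
\MI(V_{j};Z\mid V_{-j})\le8J\,\E\big(\E[\theta_{j}B\mid Z',V]\big)^{2}
\le8J\,\E\big(\E[\theta_{j}\mid W,V]\big)^{2}.
\]
Let $\hat u=\E[u\mid W,V_{-j}]$. The row $V_{j}$ is independent of
$(u,W,V_{-j})$. So
$\E[t_{j}\mid W,V]=\alpha\langle V_{j},\hat u\rangle/\sqrt r$, and
\begin{equation}\label{eq:product}
\MI(V_{j};Z\mid V_{-j})
\le16J\Big(\frac{\alpha^{2}}r\,\E\|\hat u\|^{2}+r\gamma\Big).
\end{equation}

The mechanism does not depend on $V$, so
$(u,V_{-j})\to\theta_{-j}\to W$ is a Markov chain. This is where we rely
on one-shot collection. If $u$ is uniform on $\{-1,1\}^{r}$, then
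(\ref{eq:pinsker}) gives
\[
\E\|\hat u\|^{2}\le2\,\MI(u;W\mid V_{-j})\le2\,\MI(\theta_{-j};W).
\]

For the other law of $u$, we claim that
$\E\|\hat u\|^{2}\le2\chi(\theta_{-j};W)$. Fix $w$, and let $f$ be the
density of $W$ at $w$, as a function of $\theta_{-j}$. Let $s_{a}$ and
$d_{a}$ be half the sum and half the difference of
$f(\alpha V_{-j}^{a})$ and $f(-\alpha V_{-j}^{a})$. Put
$G=r^{-1}\sum_{a}s_{a}$. The density of $W$ given $V_{-j}$ is $G$, and
$\hat u_{a}=d_{a}/(\sqrt r\,G)$. Hence
\[
\E\|\hat u\|^{2}=\int\E\Big[\frac{\sum_{a}d_{a}^{2}}{rG}\Big]dw .
\]
The event $G\ge\E f/2$ contributes at most $2\E d_{1}^{2}/\E f$ to the
inner expectation. On its complement the ratio is at most
$rG\le r\E f/2$, because $|d_{a}|\le s_{a}$. The $s_{a}$ are independent
with mean $\E f$, so the complement has probability at most
$4\Var s_{1}/(r(\E f)^{2})$. As $\E d_{1}^{2}+\Var s_{1}=\Var f$, the
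claim follows.

For both laws, Lemma~\ref{lem:bit} now gives
$\E\|\hat u\|^{2}\le C\alpha^{2}(p+nJ)$. Insert this into
(\ref{eq:product}).

ii) \emph{Elementwise mechanisms.} Now $h/\bar q$ depends only on
$z_{j}$. Given $Z'$, the bit $B$ is therefore independent of
$\theta_{-j}$, and it changes neither $\MI$ nor $\chi$. The bounds of
Lemma~\ref{lem:bit} without the bit give
$\E\|\hat u\|^{2}\le C\alpha^{2}nJ$ in (\ref{eq:product}).

iii) \emph{User-private mechanisms.} By (\ref{eq:fourier}), the density
of $Z$ given $V$ is
\[
f=\sum_{|S|\text{ even}}\alpha^{|S|}\hat q(S)\,\frac1r\sum_{a}(V^{a})^{S}.
\]
We have $iy^{i}\le2y^{2}$ for integers $i\ge2$ and $0\le y\le1/2$. Taking
$y=\alpha^{2}p$,
\[
\sum_{j}\E\Var_{V_{j}}f
=\frac1r\sum_{|S|\text{ even}}|S|\,\alpha^{2|S|}\hat q(S)^{2}
\le\frac{2\alpha^{4}p^{2}}r\Var_{0}q .
\]
Privacy gives $\Var_{0}q\le(e^{\epsilon}-1)^{2}(\E_{0}q)^{2}$ and
$f\ge e^{-\epsilon}\E_{0}q$. So $\MI\le\chi$ yields
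$\sum_{j}\MI(V_{j};Z\mid V_{-j})\le C\alpha^{4}p^{2}\epsilon^{2}/r$.
\end{proof}

\begin{proof}[Proof of the theorem]
i) \emph{Risk in the ideal model.} Put
\[
\Sigma^{0}=\E[tt^{\top}\mid V]=\frac{\alpha^{2}}rVV^{\top},\qquad
\hat V_{j}=\E[V_{j}\mid Z_{1},\dots,Z_{m},V_{-j}],\qquad
D=\frac1{nr}\sum_{j}\|\hat V_{j}\|^{2}\le1 .
\]
The reports are independent given $V$, so their information about
$V_{j}$, given $V_{-j}$, is subadditive. By (\ref{eq:pinsker}) and
Lemma~\ref{lem:item},
\begin{equation}\label{eq:D}
\E D\le C\Big(\frac{\alpha^{4}}{r^{2}\eta_{2}}+m\gamma\Big).
\end{equation}
For $l\ne j$, the best estimate of $\langle V_{j},V_{l}\rangle$ from the
reports and $V_{-j}$ is $\langle\hat V_{j},V_{l}\rangle$. Its mean
squared error is $r-\E\langle\hat V_{j},V_{l}\rangle^{2}$. Moreover
$\sum_{j,l}\langle\hat V_{j},V_{l}\rangle^{2}\le nr\|V\|^{2}D$. The
standard bound $\E\|V\|^{4}\le Cn^{2}$ \cite[Theorem 5.39]{vershynin}
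gives $\E[\|V\|^{2}D]\le Cn\sqrt{\E D}$. Thus every estimator satisfies
\begin{equation}\label{eq:ideal}
\E\,\ell(\hat\Sigma,\Sigma^{0})
\ge\frac{\alpha^{4}}r\Big(\frac{n-1}n-C\sqrt{\E D}\Big)
\ge\frac{\alpha^{4}}{4r},
\end{equation}
provided that $\E D$ is below a suitable absolute constant.

Take $\alpha^{2}=c_{0}\min(r\sqrt{\eta_{2}},1/L)$ with $c_{0}\le1/50$.
If the reports are weak or $L=r$, then $\gamma=0$. Otherwise Hoeffding's
inequality gives
$\gamma\le2(emn)^{-1/(2c_{0})}\le c_{0}(mn)^{-4}$. So $\E D\le Cc_{0}$,
and (\ref{eq:ideal}) holds once $c_{0}$ is small enough.

ii) \emph{Restoring the rank.} Given $V$, let the true population be the
law of $t\,\mathbf{1}\{\|t\|_{\infty}\le1\}$. Its item--item matrix
$\Sigma$ has rank at most $r$. The entries of $\Sigma$ and $\Sigma^{0}$
lie in $[-\alpha^{2}r,\alpha^{2}r]$, and we may clip $\hat\Sigma$ to this
interval. We have
$|\Sigma_{jl}-\Sigma_{jl}^{0}|\le\alpha^{2}r\Pr(\|t\|_{\infty}>1\mid V)$,
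so $\E\,\ell(\Sigma,\Sigma^{0})\le\alpha^{4}r^{2}n\gamma$. The true and
ideal models can be coupled to agree except with probability $mn\gamma$.
In the true model, therefore,
\[
\E\,\ell(\hat\Sigma,\Sigma)
\ge\frac12\Big(\frac{\alpha^{4}}{4r}-4\alpha^{4}r^{2}mn\gamma\Big)
-\alpha^{4}r^{2}n\gamma
\ge\Big(\frac18-3c_{0}\Big)\frac{\alpha^{4}}r .
\]
This proves $R\ge c\min\{r\eta_{2},1/(rL^{2})\}$.

We may apply this bound with any rank $r'\le r$, and doing so does not
increase $L$. If $L\sqrt{\eta_{2}}\le1$, take
$r'=\min\{r,\lfloor1/(L\sqrt{\eta_{2}})\rfloor\}$ to get
$R\ge c\min(r\eta_{2},\sqrt{\eta_{2}}/L)$. Otherwise take $r'=1$, for
which $L$ is replaced by $1$, to get
$R\ge c\min(1,\eta_{2})\ge c\min(1,\sqrt{\eta_{2}}/L)$.

iii) \emph{The term $\eta_{1}$.} This concerns only the first two
classes. Give all users the same vector $\theta$, with $\theta_{l}=1$ for
$l\le n/2$ and $\theta_{j}=\alpha v_{j}$ for $j>n/2$. Here the $v_{j}$
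are independent uniform signs and $\alpha^{2}=\min\{1,1/(8mJ)\}$. By
(\ref{eq:oneJ}),
$\MI(v_{j};Z_{1},\dots,Z_{m}\mid v_{-j})\le2m\alpha^{2}J\le1/4$. By
(\ref{eq:pinsker}), each entry $\Sigma_{jl}=\alpha v_{j}$ with
$l\le n/2<j$ has Bayes risk at least $\alpha^{2}/2$. Hence
$R\ge c\min(1,\eta_{1})$. Averaging this with the bound in ii) completes
the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\off M$ be the matrix $M$ with its diagonal set to zero, so that
$\|\off M\|\le2\|M\|$. We use two known inequalities. If
$y_{1},\dots,y_{m}\in\mathbb{R}^{n}$ are i.i.d.\ with sub-Gaussian norm
at most $C$, then \cite[Theorem 5.39 and Remark 5.40]{vershynin}
\begin{equation}\label{eq:cov}
\E\Big\|\sum_{i}\big(y_{i}y_{i}^{\top}-\E y_{i}y_{i}^{\top}\big)\Big\|^{2}
\le C(mn+n^{2}).
\end{equation}
If $S_{1},\dots,S_{m}$ are independent centered symmetric $n\times n$
matrices, then \cite{tropp}
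\begin{equation}\label{eq:tropp}
\E\Big\|\sum_{i}S_{i}\Big\|^{2}
\le C\log n\,\Big\|\sum_{i}\E S_{i}^{2}\Big\|
+C\log^{2}n\;\E\max_{i}\|S_{i}\|^{2}.
\end{equation}

\begin{lem}\label{lem:proj}
From a matrix $T$ one can compute in polynomial time a matrix
$\hat\Sigma$ such that, for every decomposition $T=\off\Sigma+F+N$,
\[
n^{2}\ell(\hat\Sigma,\Sigma)\le C\|F\|_{F}^{2}
+C\min\big(r\|N\|^{2},\,n\|N\|\big).
\]
\end{lem}

\begin{proof}
Label the items by distinct nonzero vectors of $\mathbb{F}_{2}^{d}$, with
$2^{d}\le2n$. Let $A$ be the set of items on which a uniformly chosen
linear form equals $1$. Let $M^{A}$ be $M$ with all entries outside
$A\times A^{c}$ set to zero. Then $\off M=4\E_{A}M^{A}$.

Let $M_{A}$ be a nearest point to $T^{A}$, in Frobenius norm, among
matrices of rank at most $r$ and nuclear norm at most $n$. It is found by
projecting the top $r$ singular values onto an $\ell_{1}$ ball. The
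matrix $\Sigma^{A}$ is a candidate, so $\Delta=M_{A}-\Sigma^{A}$
satisfies
\[
\|\Delta\|_{F}^{2}\le2\langle F^{A}+N^{A},\Delta\rangle
\le2\|F\|_{F}\|\Delta\|_{F}
+2\|N\|\min\big(\sqrt{2r}\,\|\Delta\|_{F},\,2n\big).
\]
Solve for $\|\Delta\|_{F}$, put $\hat\Sigma=4\E_{A}M_{A}$, and apply
Jensen's inequality.
\end{proof}

\begin{proof}[Proof of the theorem]
The estimate $\hat\Sigma=0$ has loss at most $1$, which accounts for the
outer minimum.

i) \emph{Zheng's mechanisms.} For randomized response, let $Y_{ij}$ be
the reported symbol. For the modified Laplace mechanism, let $Y_{ij}$ be
the sign of the reported value if there is one of modulus at least $1$,
and $0$ otherwise. In both cases, for $y=\pm1$,
\[
\Pr(Y_{ij}=y\mid X_{ij}=x)=
\begin{cases}\phi & x=y,\\ \phi e^{-\epsilon} & x\ne y.\end{cases}
\]
Here $\phi=e^{\epsilon}/(e^{\epsilon}+2)$ in the first case and
$\phi=e^{\epsilon/2}/(2e^{\epsilon/2}+2)$ in the second, so
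$1/4\le\phi\le1$. Thus $\E[Y_{ij}\mid\Theta]=\beta\Theta_{ij}$ and
$\E[Y_{ij}^{2}\mid\Theta]=s$, where
\[
\beta=\phi p\tau,\qquad s=\phi\big(p+(2-p)e^{-\epsilon}\big),\qquad
\beta^{2}/s\asymp J .
\]
Write the rows as column vectors, and put
\[
\xi_{i}=Y_{i}-\beta\Theta_{i},\quad S_{i}=\off(\xi_{i}\xi_{i}^{\top}),\quad
T=\frac{\sum_{i}\off(Y_{i}Y_{i}^{\top})}{m\beta^{2}},\quad
N=\frac{\sum_{i}S_{i}}{m\beta^{2}} .
\]
Each entry of $F=T-\off\Sigma-N$ is an average of $m$ independent
centered variables of variance at most $C(1+s/\beta^{2})\le C/J$. So
$\E\|F\|_{F}^{2}\le Cn^{2}\eta_{1}$.

We claim that $\E\|\sum_{i}S_{i}\|^{2}\le C\Lambda s^{2}(mn+n^{2})$.
Given $\Theta$, the $\xi_{ij}$ are independent, centered and bounded by
$2$, with variance at most $s$. Hence the $\xi_{i}$ are i.i.d.\ and
sub-Gaussian, with diagonal covariance. If $\epsilon\le1$, then $s\ge c$
and the claim follows from (\ref{eq:cov}). In general, $\E S_{i}^{2}$ is
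diagonal with entries at most $ns^{2}$, and $\|S_{i}\|\le\|\xi_{i}\|^{2}$.
Bernstein's inequality gives
$\E\max_{i}\|\xi_{i}\|^{4}\le C(ns+\log(em))^{2}$. Since $ns\ge1/4$, the
claim follows from (\ref{eq:tropp}).

Therefore $\E\|N\|^{2}\le C\Lambda n^{2}(\eta_{2}+\eta_{1}^{2})$, with
the elementwise value of $\eta_{2}$. The function
$y\mapsto\min(ry,\sqrt y)$ is increasing, concave and subadditive, so
Lemma~\ref{lem:proj} gives the stated bound. If $k\epsilon^{2}\ge1$, then
$nJ\ge cnp^{2}\min(\epsilon^{2},1)\ge cp$. The elementwise and
rating-private values of $\eta_{2}$ are then of the same order.

ii) \emph{Cosine mechanism.} Take $\omega=k^{-1/2}$. For uniform $z$ and
$j\ne l$,
\[
\E\big[z_{j}z_{l}\cos(\omega\langle z,x\rangle)\big]
=-\sin(\omega x_{j})\sin(\omega x_{l})\prod_{a\ne j,l}\cos(\omega x_{a}).
\]
Averaging over the ratings and using (\ref{eq:cos}), we get
$\off\E Z_{i}Z_{i}^{\top}=\kappa\off\Sigma$, where
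\[
\kappa=\lambda p^{2}\sin^{2}\omega\,(1-p+p\cos\omega)^{n-2}
\ge\frac{\lambda p^{2}}{2k}\Big(1-\frac1{2n}\Big)^{n}
\ge\frac{\lambda p}{4n}.
\]
Let $T=\sum_{i}\off(Z_{i}Z_{i}^{\top})/(m\kappa)$, $N=T-\off\Sigma$ and
$\eta=n/(m\lambda^{2}p^{2})$. We may assume $\eta\le1$, so that $m\ge n$.
The law of $Z_{i}$ is at most $3/2$ times the uniform law, so $Z_{i}$ is
sub-Gaussian. By (\ref{eq:cov}), $\E\|N\|^{2}\le Cn^{2}\eta$.
Lemma~\ref{lem:proj} bounds the expected loss by
$C\min(r\eta,\sqrt\eta)$.

For the rating-private class with $k\epsilon^{2}<1$, take
$\lambda=\epsilon\sqrt k/8$. Then
$\eta=64/(mp^{3}\epsilon^{2})\asymp\eta_{2}$. For the user-private class,
take $\lambda=\epsilon/8$. Then $\eta=64\eta_{2}$. In both cases
Theorem~\ref{thm:priv} gives the required privacy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq}}

\begin{proof}
With $v$ uniform, these populations form the ideal model with
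$r=\alpha=1$ and $\gamma=0$. By (\ref{eq:D}) and (\ref{eq:ideal}), the
expected loss of a one-shot protocol is at least $1/4$ when
$mJ(p+nJ)\le c$. This is the first assertion.

The sequential protocol works in rounds. In each round the provider
publishes a vector $w\in[-1,1]^{n}$, and
$m_{0}=\lceil C_{0}\log n/(p\epsilon)^{2}\rceil$ new users respond. A
user computes the average $a(x)$ of $w_{l}x_{l}$ over their rated items,
with $a(0)=0$. They report $y=a(x)x$ plus independent Laplace noise of
scale $4/\epsilon$ in each coordinate.

To check privacy, let $x,x'$ differ in one coordinate, with
$\|x\|_{1}\le\|x'\|_{1}$. Then $|a(x)-a(x')|\le2/\|x'\|_{1}$ and
$|a|\le1$. So $y$ changes by at most $4$ in $\ell_{1}$ norm, and the
report is $\epsilon$-rating-private.

Put $\rho=\langle w,v\rangle/n$ and
$b=\E[1/(1+\mathrm{Bin}(n-1,p))]$. Since $np\ge1$, we have $1-b\ge c$.
Conditioning on the number of other rated items gives
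\[
\E y_{j}=p\Big(bw_{j}+(1-b)\frac{n\rho v_{j}-w_{j}}{n-1}\Big).
\]
The provider averages the reports, subtracts the known multiple of $w$,
and divides by $p(1-b)n/(n-1)\asymp p$. The result is $w'=\rho v+g$, with
$g$ centered. The next round uses $w'/\|w'\|_{\infty}$.

We have $|y_{j}|\le1$. Also $\langle y,v\rangle$ is the sum of
$w_{l}v_{l}$ over the rated items, so its variance is at most $np$. The
inequalities of Bernstein and Chebyshev give, conditionally on $w$,
\[
\Pr\big(\|g\|_{\infty}>0.1\big)\le2ne^{-cm_{0}p^{2}\epsilon^{2}},\qquad
\Pr\Big(\frac{|\langle g,v\rangle|}n>0.1|\rho|\Big)
\le\frac C{m_{0}p^{2}\epsilon^{2}n\rho^{2}} .
\]
If neither event occurs, the next value of $|\rho|$ is at least
$0.9|\rho|/(|\rho|+0.1)\ge\min(2|\rho|,0.7)$.

Start from a uniform sign vector. For large $n$, the central limit
theorem gives $|\rho|\ge c/\sqrt n$ with probability at least $0.995$.
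Run $\lceil C\log n\rceil$ rounds. If $C_{0}$ is large, the probability
that one of the two events ever occurs after such a start is at most
$0.005$. Otherwise $|\rho|\ge0.7$ in the last round, so the sign vector
$\hat v$ of $w'$ equals $\pm v$. The estimate $\hat v\hat v^{\top}$ is
thus exact with probability at least $0.99$, and its expected loss is at
most $0.04$.
\end{proof}

\end{document}
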